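# Space versus Secret Randomness for Comparison-Based Differentially Private Quantiles

Claude

*Autonomous unpublished manuscript*

## Abstract

Alabi, Ben-Eliezer and Chaturvedi release an $\epsilon$-differentially private $\alpha$-approximate quantile of a length-$n$ stream from a deterministic comparison-based summary of $O(\frac{L}{\alpha\epsilon}\log(\alpha\epsilon n))$ items. Here $L=\ln(|\mathcal X|/\beta)$, where $\mathcal X$ is the universe and $\beta$ is the failure probability. They ask whether the product $1/(\alpha\epsilon)$ is necessary.

We study comparison-based summaries that use $r$ secret random bits while reading the stream and unlimited randomness afterwards. We assume $|\mathcal X|\ge n^2$ and $n\ge C_0L/(\alpha\epsilon)$ for a constant $C_0$. For $r=0$ the optimal number of stored items is $\Theta(L/(\alpha\epsilon))$, and public randomness does not reduce it. For general $r$ we construct summaries that store
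$$\frac1\alpha\left(\frac{L}{\epsilon\,2^r}+\frac{L}{r+1}+1\right)\cdot\mathrm{polylog}(n)$$
items. We prove this optimal up to $\mathrm{polylog}(n)$ factors when $n$ is within such a factor of $L/(\alpha\epsilon)$ and either $\beta\le1/|\mathcal X|$ or $\alpha$ is constant.

## 1 Introduction

An $\alpha$-approximate $q$-quantile of $n$ items is a value whose rank is within $\alpha n$ of $\lceil qn\rceil$. The classical streaming algorithms for this problem are comparison-based: they keep a few items, and choose which to keep by comparing them. Without privacy, randomness does little for such algorithms. The deterministic Greenwald–Khanna (GK) summary stores $O(\alpha^{-1}\log(\alpha n))$ items [GK01], and randomization saves only the logarithm [KLL16].

Alabi, Ben-Eliezer and Chaturvedi [ABC22] obtain differential privacy by applying the exponential mechanism to a finished GK summary. Because one item can change the summary substantially, they run it at a much finer accuracy than $\alpha$, and the space grows by a factor of about $L/\epsilon$. They ask whether $\alpha^{-1}\epsilon^{-1}$ can be replaced by $\alpha^{-1}+\epsilon^{-1}$, and suggest two routes: changing the summary, or randomizing it. This leads to the following question.

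> *How small can a comparison-based summary be if it must support a private quantile, and how much randomness must it use while the stream passes?*

We show that the first route saves only the logarithm. The second saves almost the whole overhead, but it can require many random bits, and they must stay secret.

### 1.1 Our Contributions

Let $S_r$ be the least number of items stored by a comparison-based summary with an $r$-bit secret seed that supports one $\epsilon$-private quantile query (Definition 3.1). Put
$$L=\ln\frac{|\mathcal X|}{\beta},\qquad \lambda=\frac{\alpha\epsilon n}{L},\qquad \Psi_r=\frac1\alpha\left(\frac{L}{\epsilon2^r}+\frac{L}{r+1}+1\right).$$
All our bounds assume, for a sufficiently large absolute constant $C_0$, that
$$\epsilon\le1,\qquad\alpha\le\tfrac1{100},\qquad\beta\le\tfrac14,\qquad|\mathcal X|\ge n^2,\qquad\lambda\ge C_0.\tag{A}$$
The condition $\lambda=\Omega(1)$ is necessary even with unlimited space, and it is the range covered by [ABC22].

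1. **Deterministic summaries.** We have $S_0=\Theta(L/(\alpha\epsilon))$. The same bound holds with a public seed of any length (Theorems 4.2 and 5.4).
2. **The first secret bits each halve the space.** We have $S_r=\Theta(L/(\alpha\epsilon2^r))$ whenever $(r+1)^22^r\le1/\epsilon$ (same theorems).
3. **Later bits are worth much less.** If $\beta\le1/|\mathcal X|$, then $(r+1)S_r=\Omega(L/(\alpha\lambda))$. For every $\beta$, we have $(r+1)S_r=\Omega(L/\lambda)$ (Theorem 4.6).
4. **A matching construction.** For all $r$, we have $S_r=O(\Psi_r\log^5n)$. With a long enough seed, $O(\alpha^{-1}\log^4n)$ items suffice (Theorem 5.7).

Thus $S_r$ equals $\Psi_r$ up to $\mathrm{polylog}(n)$ factors when $\lambda\le\mathrm{polylog}(n)$ and either $\beta\le1/|\mathcal X|$ or $\alpha$ is constant. Requiring $\beta\le1/|\mathcal X|$ at most doubles $L$, so it does not affect the bounds of [ABC22].

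For example, take constant $\alpha,\epsilon,\beta$ and $n=\Theta(\log|\mathcal X|)$. Without privacy, $O(\log n)$ items and no randomness suffice. With privacy, $(r+1)S_r=\widetilde\Theta(n)$ for all $r\le n$.

Our lower bounds do not apply to summaries that inspect the bits of the items during the stream.

## 2 Related Work

### 2.1 Quantile Summaries

Cormode and Veselý [CV20] proved that GK is optimal among deterministic comparison-based summaries. Their adversary, like that of Munro and Paterson [MP80], places new items inside a gap between old ones. We use this nesting too. Our gaps are chosen at random, so that every seed misses most of them. Our algorithms use the merge-and-halve trees of [MP80, MRL98] with the random offsets of [ACH+13].

### 2.2 Differential Privacy

**Private streaming quantiles:** Kaplan and Stemmer [KS21] sanitize the stream block by block. This removes the factor $\log n$ from [ABC22], and removes the dependence on $\epsilon$ once $n\gtrsim1/(\alpha^2\epsilon)$. Zhao et al. [ZQR+22] privatize a dyadic CountSketch under concentrated privacy, in space independent of the privacy parameter. Both methods use randomness and item values during the stream. Tětek [Tět22] answers a private rank query from the comparison-based sketch of [KLL16] in space $O(\log^2(1/\beta)/(\alpha\epsilon))$.

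**Space lower bounds:** Dinur et al. [DSWZ23] separate private from non-private space under cryptographic assumptions. Epasto, Lyu and Manurangsi [ELM26] give unconditional separations, including for quantiles, under user-level privacy with continual release. Our bounds concern item-level privacy and a single release, in a restricted model. They contrast with heavy hitters, where the deterministic Misra–Gries summary can be released privately without enlarging it [LT23].

**Randomness:** Canonne, Su and Vadhan [CSV25] study the total number of random bits used by a private mechanism. We charge only for the bits that influence which items are kept.

## 3 Preliminaries and Notation

### 3.1 Differential Privacy

Let $\mathcal X=[U]=\{1,\dots,U\}$. Two streams in $\mathcal X^n$ are *neighbors* if they differ in one position. A mechanism is $\epsilon$-DP if passing to a neighbor multiplies the probability of any event by at most $e^\epsilon$ [DMNS06].

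We write $\log$ for $\log_2$. By (A), we may assume that $n$, $L$ and $\alpha n$ exceed any fixed constant. Also $\log n\le L$, $L/\alpha\le n$ and $1/\epsilon\le n$.

### 3.2 Quantile Approximation

A *cut* is an integer $1\le y<U$. The *rank function* of a list maps each cut $y$ to the number of entries that are at most $y$. Lists may contain dummy entries $\pm\infty$. The norm $\|\cdot\|$ is the maximum norm, taken over cuts in the case of functions.

We extend any real function $G$ on the cuts by $G(0)=-\infty$ and $G(y)=+\infty$ for $y\ge U$. For a target $\mu$ and $y\in\mathcal X$, define
$$\mathrm{loss}_\mu(G,y)=\max\{0,\ G(y-1)-\mu,\ \mu-G(y)\}.$$
The least $y$ with $G(y)\ge\mu$ has loss zero. Replacing $G$ by $G'$ changes each loss by at most $\|G-G'\|$.

Let $F$ be the rank function of the stream and let $m=\lceil qn\rceil$. An answer $y$ is *correct*, meaning an $\alpha$-approximate $q$-quantile, if $\mathrm{loss}_m(F,y)\le\alpha n$.

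### 3.3 Comparison-Based Summaries

**Definition 3.1.** An *$(s,r)$-summary* knows $n$ and draws a uniform seed $\sigma\in\{0,1\}^r$. It stores at most $s$ stream items, and compares each arriving item with every stored item. The *transcript* of comparison outcomes is kept free of charge. Which items are retained depends only on $\sigma$ and the transcript. Discarded items cannot be recovered.

After the stream, a *release* receives $q$, the seed, the transcript and the stored values. It outputs a point of $\mathcal X$, using unlimited time and fresh randomness.

The summary is *valid* if, for each $q\in(0,1]$, the output is $\epsilon$-DP and is correct with probability at least $1-\beta$ on every stream. Probabilities are over the seed and the release. The seed is *public* if privacy also holds conditioned on each value of $\sigma$. Finally, $S_r$ is the least $s$ for which a valid $(s,r)$-summary exists.

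**Lemma 3.2 ([GK01]).** *For positive integers $k,w$, there is a deterministic comparison-based algorithm that reads $kw$ items and stores $O(k\log(2+w))$ of them. Given $j\in[kw]$, it returns an item whose position in sorted order is within $w$ of $j$. Ties are broken by arrival time.*

## 4 Lower Bounds

We use only $q=1/2$. Put $W=\lfloor\alpha n\rfloor+1\le2\alpha n$ and $V=\lfloor U/n\rfloor-2$. If $F(y)\le m-W$, no answer at most $y$ is correct. If $F(y)\ge m+W$, no answer above $y$ is correct. Since $V-1\ge\sqrt U/2$,
$$\ln\frac{V-1}{4\beta}\ \ge\ \frac L2-\ln8\ \ge\ \frac L3.\tag{1}$$
To *$p$-pad* a prefix is to append $p$ copies of $1$ and then copies of $U$, up to total length $n$.

**Outline:** Changing one item can multiply an output probability by $e^\epsilon$. But the change is free if the item is discarded and the transcript stays the same. We connect streams with different medians by paths on which most changes are free. In Section 4.1 these changes are invisible to all seeds. In Section 4.2 they need only be invisible to one seed, chosen anew at each step.

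### 4.1 Hiding from All Seeds

Let $J=\lfloor n/(8W)\rfloor\ge1/(32\alpha)$. Divide a prefix of length $2WJ\le n/4$ into $J$ consecutive *windows* of $2W$ positions. For $i\in[J]$ and $j\in[V]$, the stream $x^{i,j}$ has a strictly increasing prefix, defined as follows.

- Positions before window $i$ take the values $2,3,\dots$.
- Window $i$ takes the values $A_j=\{jn+1,\dots,jn+2W\}$.
- Later positions of the prefix take consecutive values ending at $U-1$.

This prefix is $p$-padded with $p=m-W-2W(i-1)$. Then $F(jn)=m-W$ and $F(jn+2W)=m+W$, so every correct answer lies in $A_j$.

Since the prefix is increasing, the positions stored at its end depend only on $\sigma$. Let $I_{\sigma,i}$ be those in window $i$.

**Lemma 4.1.** *Fix $i$ and a nonempty set $\Sigma$ of seeds. Suppose that, conditioned on $\sigma\in\Sigma$, the mechanism is $\epsilon$-DP and its failure probability on $x^{i,j}$, averaged over $j$, is at most $2\beta$. Then $I=\bigcup_{\sigma\in\Sigma}I_{\sigma,i}$ has size at least $L/(3\epsilon)$.*

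*Proof.* Turn $x^{i,j}$ into $x^{i,j'}$ by moving the items of the window one at a time. Start from the last item if $j'>j$, and from the first otherwise. No comparison outcome ever changes. Hence moving an item outside $I$ leaves the input of the release unchanged, for every $\sigma\in\Sigma$.

Let $b_j$ be the failure probability on $x^{i,j}$. Applying privacy to the remaining $|I|$ moves gives
$$b_j\ \ge\ \sum_{j'\ne j}\Pr[\text{output on }x^{i,j}\text{ lies in }A_{j'}]\ \ge\ e^{-\epsilon|I|}\sum_{j'\ne j}(1-b_{j'}).$$
Averaging over $j$ gives $2\beta\ge e^{-\epsilon|I|}(V-1)/2$. Now apply (1). ∎

**Theorem 4.2.** *Under (A), every valid $(s,r)$-summary satisfies*
$$s\ge\frac{L}{96\,\alpha\epsilon\,2^r}\qquad\text{and}\qquad s\ge\frac1{64\alpha}.$$
*If its seed is public, then $s\ge L/(288\,\alpha\epsilon)$.*

*Proof.* Apply Lemma 4.1 to every window, with $\Sigma$ the set of all seeds. This gives $2^rs\ge JL/(3\epsilon)$.

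Next, some window $i$ has $\Pr_\sigma[I_{\sigma,i}\ne\emptyset]\le s/J$. The outputs on $x^{i,1}$ and $x^{i,2}$ are then within total variation distance $s/J$. Correctness forces this distance to be at least $1/2$.

Finally, choose $(\sigma,i)$ uniformly. By Markov's inequality, some pair has both $|I_{\sigma,i}|\le3s/J$ and average failure probability at most $2\beta$. If the seed is public, Lemma 4.1 applies with $\Sigma=\{\sigma\}$ and gives $3s/J\ge L/(3\epsilon)$. ∎

**Remark 4.3.** The same kind of move refutes the privacy claim for the second mechanism, `DPHistGK`, in the January 2022 arXiv version of [ABC22]. That mechanism adds Laplace noise of scale $2/\epsilon$ to a histogram of GK weights.

Take an increasing stream and two bins. Some stored item has weight $g\ge n/s$. Put all earlier items in the first bin and all later items in the second. Moving this one item across the boundary changes the first count by $g$. Choose $\lceil qn\rceil$ halfway between the two counts. For fixed $\alpha,\epsilon$ and $n\to\infty$, the first bin is output with probability tending to $1$ on one stream and to $0$ on its neighbor. Their main mechanism is unaffected.

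### 4.2 Hiding from One Seed at a Time

The first bound of Theorem 4.2 is empty once $r\ge\log n$, because the seeds together can store every item. To go further, we vary the order of the stream.

Fix an even integer $B$, an integer $T\ge1$ with $TB\le n/4$, and an offset $o\ge1$ with $o+2TB<U$. The prefix consists of $T$ consecutive blocks of $B$ items. For $t\in\{0,\dots,B\}^T$, item $i$ of block $j$ has value
$$\begin{cases}o+(j-1)B+i&\text{if }i\le t_j\quad(\text{a low item}),\\ U-1-jB+i&\text{if }i>t_j\quad(\text{a high item}).\end{cases}$$
Let $x(t)$ be this prefix, $p$-padded for a fixed $p$.

Each block is increasing, and lies above all earlier low items and below all earlier high items. So no comparison reveals anything about $t_j$ until block $j$ is over. Let $I_j^\sigma(t)\subseteq[B]$ index the items of block $j$ that are stored at the end of that block.

**Lemma 4.4.** *The set $I_j^\sigma(t)$ depends only on $\sigma,t_1,\dots,t_{j-1}$. Suppose $t'$ is obtained from $t$ by subtracting $1$ from some coordinates $j$, each with $t_j\ge1$ and $t_j\notin I^\sigma_j(t)$. Then, under seed $\sigma$, the release receives the same input on $x(t)$ and $x(t')$.*

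*Proof.* Comparisons within a block do not depend on $t$. An item of block $j$ exceeds item $i$ of an earlier block $j'$ exactly when $i\le t_{j'}$. This proves the first statement.

For the second, we show by induction that the transcripts and stored values agree at the end of each block. If they agree before block $j$, then all comparisons during that block agree, so the same positions are retained. The only item of block $j$ whose value may differ is not retained. After the last block, both runs read the same padding. ∎

**Lemma 4.5.** *Consider a valid $(s,r)$-summary and an integer $d\ge1$. There is a vector $a\in\{B/2+1,\dots,B\}^T$ with the following property. Let $t^\tau_j=\max\{0,a_j-\tau\}$. For every padding and every $A\subseteq\mathcal X$, the probability $P(t)$ that the output on $x(t)$ lies in $A$ satisfies*
$$P(t^d)\ \ge\ \exp\!\left(-2dr-\frac{3\epsilon dsT}{B}\right)P(a).$$

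*Proof.* Draw $a$ uniformly. Call coordinate $j$ *blocked* for $(\sigma,\tau)$ if $a_j-\tau\in I_j^\sigma(t^\tau)$. Let $Z_{\sigma,\tau}$ be the number of blocked coordinates, and put $Z_\tau=\max_\sigma Z_{\sigma,\tau}$.

By Lemma 4.4, conditioned on $a_1,\dots,a_{j-1}$, coordinate $j$ is blocked with probability at most $2s/B$. Therefore
$$\mathbb E\,2^{Z_{\sigma,\tau}}\le(1+2s/B)^T\le2^{3sT/B}.$$
By Jensen's inequality,
$$\mathbb E Z_\tau\le\log\sum_\sigma\mathbb E\,2^{Z_{\sigma,\tau}}\le r+3sT/B.$$
Fix $a$ with $\sum_{\tau=0}^{d-1}Z_\tau\le d(r+3sT/B)$. This choice involves neither the padding nor $A$.

Write $P=2^{-r}\sum_\sigma P_\sigma$, where $P_\sigma$ is the probability conditioned on the seed. At step $\tau$, choose $\sigma$ with $P_\sigma(t^\tau)\ge P(t^\tau)$. Obtain $t'$ from $t^\tau$ by decrementing every positive coordinate that is not blocked for $(\sigma,\tau)$. By Lemma 4.4,
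$$P(t')\ge2^{-r}P_\sigma(t')=2^{-r}P_\sigma(t^\tau)\ge2^{-r}P(t^\tau).$$
The streams $x(t')$ and $x(t^{\tau+1})$ differ in at most $Z_\tau$ positions. Privacy gives
$$P(t^{\tau+1})\ge2^{-r}e^{-\epsilon Z_\tau}P(t^\tau).$$
Multiply these inequalities and use $\ln2+\epsilon\le2$. ∎

We can now prove the product lower bound.

**Theorem 4.6.** *Under (A), every valid $(s,r)$-summary satisfies:*

1. *$(r+1)s=\Omega(L/(\alpha\lambda))$, provided $\beta\le1/U$;*
2. *$(r+1)s=\Omega(L/\lambda)$.*

*Proof of 1.* Let $o=1$ and $B=2\lceil81\lambda s\rceil$. Theorem 4.2 gives $\alpha B\ge1$. If $B>n/4$, then $s=\Omega(n/\lambda)=\Omega(L/(\alpha\epsilon))$ and we are done.

Otherwise let $T=\lfloor n/(4B)\rfloor\ge n/(8B)$ and $d=\lceil2W/T\rceil$. Then
$$d\le33\alpha B\le B/2\qquad\text{and}\qquad 2W\le dT\le9\alpha n.$$
Take $a$ from Lemma 4.5, and set $p=m+W-\sum_ja_j$, which lies in $[0,n-TB]$. Let $A=[o+TB]$.

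On $x(a)$ we have $F(o+TB)=m+W$, so $P(a)\ge1-\beta$. On $x(t^d)$ we have $F(o+TB)=m+W-dT\le m-W$, so $P(t^d)\le\beta$. Since $\beta\le1/U$ implies $\ln(1/\beta)\ge L/2$,
$$\frac L3\le\ln\frac{1-\beta}\beta\le2dr+\frac{27\lambda Ls}{B}\le2dr+\frac L6.$$
Hence $dr\ge L/12$. As $d=O(\alpha\lambda s)$, the claim follows.

*Proof of 2.* Let $B=2\lceil144\lambda s\rceil$. If $B>4W$, then $s=\Omega(\alpha n/\lambda)=\Omega(L/\epsilon)$ and we are done.

Otherwise let $T=\lceil4W/B\rceil$, so that $4W\le TB\le16\alpha n$. Set $d=B$ and $p=m-W$. For each $j\in[V]$, apply Lemma 4.5 with $o=jn$ and $A=\{o+1,\dots,o+TB\}$.

The stream $x(a)$ has more than $2W$ low items, so all its correct answers lie in $A$. The final stream $x(0)$ does not depend on $o$. The $V$ sets $A$ are disjoint, and none contains a correct answer for $x(0)$. Therefore
$$\beta\ge V(1-\beta)\exp(-2Br-3\epsilon sT).$$
Here $3\epsilon sT\le48\lambda Ls/B\le L/6$. By (1), $Br\ge L/12$, and $B=O(\lambda s)$. ∎

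## 5 Matching Algorithms

**Outline:** We first shorten the stream deterministically (Lemma 5.1). Random halving shortens it further without increasing its expected sensitivity (Lemma 5.2). Lemma 5.3 converts this into privacy. For short seeds we finish with the exponential mechanism. For long seeds we add noise during the stream, after which the data can be compressed much more.

### 5.1 Thinning and Halving

Let
$$k=\lceil8/\alpha\rceil,\qquad w=\lfloor\lambda/C_0\rfloor,\qquad \mu=m/w,\qquad E=\frac{\alpha n}{2w}\ge\frac{C_0L}{2\epsilon},\qquad\gamma=\frac\epsilon{100}.$$
From now on, loss is measured against $\mu$ unless indicated otherwise.

Pad the stream with $+\infty$ and split it into blocks of $kw$ items. Run Lemma 3.2 on each block, and emit its answers for positions $w,2w,\dots,kw$ as a *batch*. This is a deterministic analogue of the blocking in [KS21]. The resulting *thinned stream* has length $N\le n/w+k=O(L/(\alpha\epsilon))$. Producing it takes $O(\alpha^{-1}\log n)$ space. Let $G$ be its rank function.

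**Lemma 5.1.** *Every $y$ with $\mathrm{loss}(G,y)\le E$ is correct. On neighboring inputs at most one batch differs, and its rank function changes by at most $5$ at each cut.*

*Proof.* Suppose a block has rank $f$ at the cut $y$. Its $j$-th emitted item is at most $y$ if $(j+1)w\le f$, and exceeds $y$ if $(j-1)w>f$. So the rank of the batch is within $2$ of $f/w$. This gives the second statement.

Summing over blocks gives $\|wG-F\|\le2n/k+2w\le\alpha n/2$. Thus $\mathrm{loss}_m(F,y)\le wE+\alpha n/2=\alpha n$. ∎

A *halving tree* of width $K$ and height $h$ has $2^h$ leaves, each a sorted list of $K$ entries, and one bit $c_j$ for each level $j\in[h]$. A node at level $j$ merges the lists of its children. It keeps the odd positions if $c_j=1$, and the even positions otherwise. The tree can be evaluated from left to right in space $O((h+1)K)$.

If the children have ranks $f_1,f_2$ at a cut, their parent has rank
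$$\lfloor(f_1+f_2+c_j)/2\rfloor.\tag{2}$$
Give entries at level $j$ weight $2^j$. Each of the $2^{h-j}$ nodes at that level changes the weighted rank by at most $2^{j-1}$. So the weighted rank of the root is within $h2^{h-1}$ of the total rank of the leaves.

**Lemma 5.2.** *Fix a segment of the thinned stream consisting of whole batches, with length $M$ and rank function $R$. Let $h\ge0$ be an integer with $h2^h\le1/\epsilon$. Using $h$ random bits and space*
$$O\big(M/2^h+(h+1)^2(\epsilon M+k)\big),$$
*we can produce a list whose length is independent of the data and at most $M/2^h+h\epsilon M+k$. Let $\hat R$ be $2^h$ times its rank function. Then:*

1. *$\|\hat R-R\|\le1/\epsilon$ always.*
2. *If $\hat R'$ comes from a neighboring input and the same bits, then $\mathbb E|\hat R(y)-\hat R'(y)|\le5$ at every cut $y$.*

*Proof.* Let $K$ be the least positive multiple of $k$ with $K\ge h\epsilon M$. Pad the segment with $+\infty$ to a multiple of $K2^h$. Process it with consecutive halving trees of width $K$ and height $h$, all sharing the same uniform bits, and keep the roots. The length and space bounds follow. The total error is at most
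$$\left(\frac{M}{K2^h}+1\right)h2^{h-1}\le\frac1{2\epsilon}+\frac1{2\epsilon}.$$

On neighbors, only one leaf and its ancestors can differ. For integers $f,f'$ and a uniform bit $c$,
$$\mathbb E\left|\lfloor(f+c)/2\rfloor-\lfloor(f'+c)/2\rfloor\right|=|f-f'|/2.$$
The inputs to level $j$ are independent of $c_j$. By (2), the expected weighted difference is therefore the same at each ancestor as at the leaf, where it is at most $5$. ∎

The next lemma averages an output density over the coins of a sketch, as Tětek [Tět22] does. Property 2 lets us use noise of the same order as the error of the sketch, which avoids a further factor $1/\epsilon$.

Call a function $g$ *local* if there is a set $Y$ of at most four cuts such that, for all real functions $R_1,R_2$ on the cuts,
$$|g(R_1)-g(R_2)|\le\sum_{y\in Y}|R_1(y)-R_2(y)|.$$

**Lemma 5.3.** *Let $\Phi=\sum_ie^{\gamma g_i}$ be a finite sum with each $g_i$ local. In the setting of Lemma 5.2,*
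$$\mathbb E[1/\Phi(\hat R)]\le e^\epsilon\,\mathbb E[1/\Phi(\hat R')].$$

*Proof.* Both $\hat R$ and $\hat R'$ are always within $6/\epsilon$ of $R$. So each term of $\Phi$, evaluated at either, is within a factor $\kappa=e^{24\gamma/\epsilon}=e^{0.24}$ of its value at $R$. The mean value theorem and property 2 give
$$\mathbb E|\Phi(\hat R)-\Phi(\hat R')|\le20\gamma\kappa\,\Phi(R).$$
Consequently,
$$\mathbb E\left|\frac1{\Phi(\hat R)}-\frac1{\Phi(\hat R')}\right|\le\frac{20\gamma\kappa^3}{\Phi(R)}\le20\gamma\kappa^4\,\mathbb E\frac1{\Phi(\hat R')}.$$
Finally, $20\gamma\kappa^4<\epsilon$. ∎

### 5.2 Short Seeds: The Exponential Mechanism

**Theorem 5.4.** *Under (A), if $h2^h\le1/\epsilon$, then*
$$S_h=O\left(\frac{L}{\alpha\epsilon2^h}+\frac{(h+1)^2L}{\alpha}\right).$$

*Proof.* Apply Lemma 5.2 to the whole thinned stream, obtaining $\hat G$. The space is as claimed, since $\log n\le L$. The release is the exponential mechanism [MT07]: it outputs $y$ with probability proportional to $\exp(-\gamma\,\mathrm{loss}(\hat G,y))$.

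Given the seed, this probability is the reciprocal of
$$\sum_{z\in\mathcal X}\exp\big(\gamma\,(\mathrm{loss}(\hat G,y)-\mathrm{loss}(\hat G,z))\big).$$
A difference of two losses is local, so Lemma 5.3 proves privacy.

Some point has loss zero for $\hat G$. Hence the output has $\mathrm{loss}(\hat G,y)\le L/\gamma$, except with probability at most $Ue^{-L}=\beta$. When this holds, $\mathrm{loss}(G,y)\le(100L+1)/\epsilon\le E$, and Lemma 5.1 shows that $y$ is correct. ∎

### 5.3 Long Seeds: Adding Noise Before Compressing

Let $T\le L/\log n$ be a power of two. Let $h$ be the largest integer with $h2^h\le1/\epsilon$, so that $2^h\le1/\epsilon<(h+1)2^{h+1}$. Put
$$D=\lceil\log U\rceil,\qquad Q=2\lceil\log(D+1)\rceil+3=O(\log n),\qquad\Delta=E/5,\qquad\delta=\frac{\epsilon\beta}{8U}.$$
We build $Q$ noisy estimates of $G$. The noise is a smoothed version of the $\ell_\infty$ noise of [HT10, SU16].

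**The summary:** Pad the thinned stream with $+\infty$ and split it into $T$ segments of $M=k\lceil N/(kT)\rceil$ entries. Process each segment $j$ with independent randomness, as follows.

1. Apply Lemma 5.2. This gives an estimate $\hat R_j$ and a sorted list, whose length we call $K'$.
2. Draw $\eta_j\in\mathbb R^Q$ with density proportional to $1/\sum_{\ell=1}^Q(e^{\gamma\eta_{j\ell}}+e^{-\gamma\eta_{j\ell}})$.
3. For each $\ell\in[Q]$, let $z$ be $\lfloor\eta_{j\ell}/2^h\rfloor$ clipped to $[-K',K']$, and make a shifted copy of the list. If $z\ge0$, prepend $z$ copies of $-\infty$ and delete the last $z$ entries. Otherwise delete the first $|z|$ entries and append $|z|$ copies of $+\infty$.
4. Use copy $\ell$ as leaf $j$ of the $\ell$-th of $Q$ halving trees. These trees have width $K'$, height $\log T$, and all bits equal to zero.

Let $H_\ell$ be $2^hT$ times the rank function of root $\ell$. Leaf $j$ of that tree has rank
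$$\big\lfloor(\hat R_j(y)+\eta_{j\ell})/2^h\big\rfloor,\quad\text{clipped to }[0,K'].\tag{3}$$
By (2), $H_\ell(y)$ is therefore a fixed function of the $T$ numbers $\hat R_j(y)+\eta_{j\ell}$.

**Lemma 5.5.** *With probability at least $1-\delta$, we have $\|H_\ell-G\|\le\Delta$ for all $\ell$.*

*Proof.* The clipping in (3) moves the rank toward $\hat R_j(y)/2^h$. Adding the errors of the four steps gives
$$\|H_\ell-G\|\le\sum_j\|\eta_j\|+T(2+\log T)/\epsilon.$$
The denominator in step 2 lies between $e^{\gamma\|\eta_j\|}$ and $2Qe^{\gamma\|\eta_j\|}$. Also $\int_{\mathbb R^Q}e^{-t\|\eta\|}d\eta$ is proportional to $t^{-Q}$. Hence $\mathbb E\,e^{\gamma\|\eta_j\|/2}\le2Q\cdot2^Q\le4^Q$.

By independence and Markov's inequality, with probability at least $1-\delta$,
$$\sum_j\|\eta_j\|\le\frac2\gamma\big(TQ\ln4+\ln(1/\delta)\big).$$
Each of $TQ$, $T\log T$ and $\ln(1/\delta)$ is $O(L)$, with constants independent of $C_0$. Since $\Delta\ge C_0L/(10\epsilon)$, the claim holds for large $C_0$. ∎

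**The search:** We search over the lengths of dyadic intervals, as in private interior point algorithms [BNS16, BNSV15]. We test an interval before using it, in the spirit of [DL09].

For a *pivot* $v\in\mathcal X$ and a depth $0\le d\le D$, let $(a_d,b_d]$ be the dyadic subinterval of $(0,2^D]$ of length $2^{D-d}$ that contains $v$. The procedure $\mathrm{Search}(v)$ is as follows.

1. Set $\mathrm{lo}=0$ and $\mathrm{hi}=D+1$.
2. In round $i=1,2,\dots$, while $\mathrm{hi}>\mathrm{lo}+1$, let $d=\lfloor(\mathrm{lo}+\mathrm{hi})/2\rfloor$. Depth $d$ *passes* if
$$H_{2i-1}(a_d)<\mu-2\Delta\quad\text{and}\quad H_{2i}(b_d)>\mu+2\Delta.$$
Set $\mathrm{lo}=d$ if it passes, and $\mathrm{hi}=d$ otherwise.
3. If $\mathrm{lo}=D$, return $b_D=v$.
4. Otherwise consider the left endpoint, midpoint and right endpoint of $(a_{\mathrm{lo}},b_{\mathrm{lo}}]$. Test each for $|H_\ell(y)-\mu|\le4\Delta$, using $\ell=Q-2,Q-1,Q$ respectively. Return the first point that passes, or $1$ if none does.

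There are at most $\lceil\log(D+1)\rceil$ rounds, so the search evaluates each $H_\ell$ at most once. A point passing in step 4 has a finite estimate, so it lies in $\mathcal X$.

**Lemma 5.6.**

1. *For each fixed $v$, the output of $\mathrm{Search}(v)$ is $\epsilon$-DP.*
2. *On the event of Lemma 5.5, all pivots $v$ with $\mathrm{loss}(G,v)\le\Delta$ give the same output, and it is correct.*

*Proof of 1.* Fix a sequence of test outcomes. It determines the output, and the point $y_\ell$ at which each $H_\ell$ is evaluated. If $H_\ell$ is unused or is evaluated outside the cuts, its data play no role, and we set $y_\ell=1$. Whether this sequence occurs is determined by the independent vectors
$$\xi_j=\big(\hat R_j(y_\ell)+\eta_{j\ell}\big)_{\ell\in[Q]},\qquad j\in[T].$$
Passing to a neighbor changes the law of at most one $\xi_j$. Its density at $\xi$ is a fixed constant times $\mathbb E[1/\Phi(\hat R_j)]$, where
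$$\Phi(R)=\sum_\ell\left(e^{\gamma(\xi_\ell-R(y_\ell))}+e^{-\gamma(\xi_\ell-R(y_\ell))}\right).$$
By Lemma 5.3 this density changes by a factor of at most $e^\epsilon$. So does the probability of the sequence.

*Proof of 2.* If an interval $(a,b]$ passes, then $G(a)<\mu-\Delta$ and $G(b)>\mu+\Delta$. It therefore contains every point of loss at most $\Delta$. Compare the searches for two such pivots. In each round they either test the same interval or both fail. By induction they end at the same depth and the same interval, so they return the same point.

If $\mathrm{lo}=D$, the output is $v$, which has loss at most $\Delta$. Otherwise the interval $(a,b]$ at depth $\mathrm{lo}+1$ failed, so
$$G(a)\ge\mu-3\Delta\quad\text{or}\quad G(b)\le\mu+3\Delta.$$
This interval contains $v$, so $G(a)\le\mu+\Delta$ and $G(b)\ge\mu-\Delta$. Hence one of its endpoints has $|G(y)-\mu|\le3\Delta$. That endpoint is among the three points of step 4, and it passes.

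Every point that passes in step 4 has $|G(y)-\mu|\le5\Delta=E$. Since $G$ is nondecreasing, such a point has loss at most $E$. Lemma 5.1 completes the proof. ∎

**The release:** Let $u$ be the least point of $\mathcal X$ with $H_1(u)\ge\mu$. With probability $1-\beta/2$, output $\mathrm{Search}(u)$. Otherwise output a uniform point of $\mathcal X$. This mixing is the standard way to absorb a very small additive privacy error.

**Theorem 5.7.** *Under (A), for each power of two $T\le L/\log n$, there is a valid summary with*
$$r=O(T\log^2n)\qquad\text{and}\qquad s=O\left(\frac{L}{\alpha T}\log^3n\right).$$
*Moreover, $S_r=O(\Psi_r\log^5n)$ for every $r\ge0$.*

*Proof.* **Accuracy.** On the event of Lemma 5.5, we have $\mathrm{loss}(G,u)\le\Delta$. By Lemma 5.6, the failure probability is at most $\beta/2+\delta\le\beta$.

**Privacy.** Fix two neighbors, with thinned rank functions $G$ and $G'$. Choose $v$ with $\mathrm{loss}(G,v)=0$. Then $\mathrm{loss}(G',v)\le5\le\Delta$. On either input, $\mathrm{Search}(u)=\mathrm{Search}(v)$ except with probability $\delta$.

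By Lemma 5.6, the laws $\pi,\pi'$ of $\mathrm{Search}(u)$ on the two inputs satisfy
$$\pi(y)\le e^\epsilon\pi'(y)+(1+e^\epsilon)\delta\le e^\epsilon\pi'(y)+\frac{\epsilon\beta}{2U}.$$
Therefore
$$\left(1-\tfrac\beta2\right)\pi(y)+\frac\beta{2U}\ \le\ e^\epsilon\left[\left(1-\tfrac\beta2\right)\pi'(y)+\frac\beta{2U}\right].$$

**Space.** We have $\epsilon M+k=O(L/(\alpha T))$, $h\le\log n$ and $M/2^h\le2(h+1)\epsilon M$. So $K'=O(\frac{L}{\alpha T}\log n)$. The $Q$ trees store $O(QK'(1+\log T))$ entries, which is within the claimed bound. Thinning and step 1 are also within this bound.

**Seed.** The summary depends on its randomness only through the $Th$ halving bits and the $TQ$ clipped shifts. These form a string of $r=O(T\log^2n)$ bits. Its distribution is independent of the data, but is not uniform.

By the alias method [Wal77], every distribution on $2^r$ values is a uniform mixture of $2^r$ distributions, each supported on at most two values. Let a uniform seed select one of these distributions, and run the summary for both of its values. The release chooses between the two runs with the appropriate probabilities. This preserves the output distribution and at most doubles the space.

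**General $r$.** Let $\rho=\Theta(\log^2n)$ be such that the construction uses at most $\rho T$ bits. If $r\ge\rho$, take the largest power of two $T\le\min\{r/\rho,\ L/\log n\}$. The space is then
$$O\left(\frac{L}{\alpha r}\log^5n+\frac1\alpha\log^4n\right).$$
If $r<\rho$, apply Theorem 5.4 with $\min\{r,h\}$ bits. This gives space
$$O\left(\frac{L}{\alpha\epsilon2^r}+\frac L\alpha\log^2n\right)=O(\Psi_r\log^4n).\qquad∎$$

Theorems 4.2, 4.6 and 5.7 together give the trade-off.

**Corollary 5.8.** *Assume (A), and that either $\beta\le1/|\mathcal X|$ or $\alpha$ is constant. Then for every $r\ge0$,*
$$\Omega(\Psi_r/\lambda)\ \le\ S_r\ \le\ O(\Psi_r\log^5n).$$

## 6 Conclusion & Future Work

Under (A), the bound of [ABC22] can be improved by the factor $\log(\alpha\epsilon n)$, and by no more, as long as the summary is deterministic and comparison-based. Any further improvement in the comparison model needs secret randomness during the stream. Three questions remain open.

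**Longer streams:** Theorem 4.2 holds for every $\lambda\ge C_0$, but Theorem 4.6 weakens by a factor $\lambda$. We do not know whether a longer stream can substitute for randomness.

**Constant failure probability:** For constant $\beta$ and small $\alpha$, our bounds on the middle term of $\Psi_r$ differ by an additional factor $1/\alpha$.

**Efficiency:** We count stored items and seed bits only. We have not optimized the logarithms in Theorem 5.7, and its conversion to uniform seeds uses a data-independent table of exponential size.
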